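# Information Relaxations and Duality at Optimal Nesting Depth

Claude

*Autonomous unpublished manuscript*

The ideal penalty of Brown, Smith, and Sun closes the duality gap of a $T$-period stochastic dynamic program, but it nests up to $T$ conditional expectations. We determine how much nesting is needed to close all but a fraction $\varepsilon$ of the gap. We assume that there are $N<\infty$ feasible action sequences and that the rewards are bounded or, more generally, that a supersolution with bounded error is given. The uncertainty is arbitrary, and conditional expectations are taken exactly. For the martingale-type penalties of Brown, Smith, and Sun under perfect information, we find the worst-case depth up to a universal constant for all $N\ge2$ and $\varepsilon\le1/2$. For fixed $\varepsilon$, this depth is asymptotic to $\log N/\log\log N$. With a fixed number $m\ge2$ of actions per period, the normalized worst-case gap falls from one to zero at depth $T/\log_mT$. The penalties come from an explicit smoothed iteration, and their guarantees hold under every information relaxation. We also give horizon-free bounds in terms of the Strahler number of the action tree, with depth optimal to within a factor of two.

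*Subject classifications:* dynamic programming; duality; information relaxations; nested simulation.

## 1. Introduction

Simulating a policy for a stochastic dynamic program (DP) shows what that policy earns, but not how much more could be earned. The dual approach of Brown, Smith, and Sun (2010), hereafter BSS, addresses the second question. The decision maker (DM) is given advance information and is charged a penalty for using it. The main result of BSS is strong duality (their Theorems 2.1 and 2.3): an "ideal" penalty makes the resulting upper bound exact.

The ideal penalty is built from the optimal value functions, so it contains one level of conditional expectation for each period. In nested simulation, each level multiplies the sampling effort. It is therefore natural to ask how many levels strong duality requires when a small error is allowed.

In this paper, we answer this question for DPs with $N<\infty$ feasible action sequences and an initial approximation whose error is at most $\delta$. Let $L=\log N$ and $\ell=2+\log(1/\varepsilon)$, with $N\ge2$ and $\varepsilon\le1/2$. Among the "good" penalties of BSS, the worst-case depth needed for a perfect information gap of $\varepsilon\delta$ is of order

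$$\min\Big\{N,\ \frac{L+\ell}{\log(2+L/\ell)}\Big\}.$$

It is asymptotic to $L/\log(L/\ell)$ when $L/\ell\to\infty$. Thus, at fixed accuracy and with boundedly many actions per period, a depth that is sublinear in the horizon always suffices. The construction also yields a nonanticipative policy with a performance guarantee. Deriving policies from the dual was one of the directions proposed by BSS.

The closest work on general DPs is that of Chen, Ma, Liu, and Yu (2024). They repeatedly use dual values to generate a new penalty, and prove that this iteration is monotone and exact after $T+1$ rounds. Their method extends that of Chen and Glasserman (2007) for optimal stopping; Desai et al. (2013) and Brown and Haugh (2017) also use supersolutions to improve bounds. The unsmoothed case of our iteration is the iteration of Chen et al. Our contributions are the smoothing, the rates, and the lower bounds.

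Depth has been reduced before for problems with special structure. Chen and Goldberg (2018, 2026) give an expansion for optimal stopping with normalized error $1/(k+1)$ after $k$ levels, and Chen (2021) treats extensions that include a bounded number of stops. Cetin et al. (2025) and Zhang and Jaillet (2025) use recursive gradient methods for packing and convex problems. Our main theorem requires no stopping, packing, or convex structure. We know of no earlier sublinear depth bound, or sharp depth bound, for general DPs.

Several of our tools come from elsewhere. Our notion of depth follows the rank hierarchy of Hoover and Keisler (1984), and our examples are quantitative relatives of their processes that agree up to a given rank. The central estimate is a threshold argument of the kind used for prophet inequalities (Hill and Kertz 1983, Samuel-Cahn 1984). Log-sum-exp smoothing is standard (Nesterov 2005). The $\log N/\log\log N$ trade-off was suggested to us by a similar one in distributed computing (Kuhn et al. 2016, Bar-Yehuda et al. 2017).

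Section 2 presents the framework, the results, and the penalties. Sections 3 and 4 develop the two examples behind the lower bounds, and §5 concludes. The remaining proofs are in Appendix A.

## 2. The Basic Framework and Results

We set up the primal problem in §2.1, state the duality theorems in §2.2, and construct the penalties in §2.3.

### 2.1. General Framework

Information is described by a filtration $\mathbb F=(\mathcal F_0,\dots,\mathcal F_T)$ with $\mathcal F_0$ trivial. We write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal F_t]$. Relations between random variables hold almost surely, and logarithms are natural unless a base is shown.

The DM chooses $a_t$ in period $t=0,\dots,T-1$. The set $A$ of feasible sequences is finite, and the total reward $r(a)$ is integrable and $\mathcal F_T$-measurable. The BSS model with finite $A$ is obtained by repeating its last $\sigma$-algebra.

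The prefixes $a^t=(a_0,\dots,a_{t-1})$ of feasible sequences form a tree with root $\emptyset$ and leaves $A$. Throughout, $v$ is a node of length $t=|v|$, and $u$ ranges over its children. The optimal values, including rewards already earned, satisfy

$$V_a=r(a),\qquad V_v=\max_u\mathbb E_tV_u .$$

The best expected reward of a nonanticipative policy is $V_\emptyset$.

A *supersolution* is a family of integrable, $\mathcal F_{|v|}$-measurable variables $W_v$ with $W_a\ge r(a)$ and $W_v\ge\max_u\mathbb E_tW_u$. Backward induction gives $W\ge V$.

**ASSUMPTION 2.1.** *We are given a constant $\delta>0$ and a supersolution $\bar W$ such that $\bar W_v-V_v\le\delta$ at every node.*

If total rewards lie in $[c,c+\delta]$, we can take $\bar W\equiv c+\delta$. If the problem has nonnegative costs and its optimal cost-to-go never exceeds $\delta$, we can take $\bar W$ to be minus the cost already incurred.

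### 2.2. The Dual Approach

Following BSS (Proposition 2.2), a *good penalty* has the form

$$z(a)=\sum_{t=0}^{T-1}\big(w_{a^{t+1}}-\mathbb E_tw_{a^{t+1}}\big)\tag{1}$$

for integrable *generating functions* $w_u$. It has mean zero under every nonanticipative policy. Hence, for every relaxation $\mathbb G\supseteq\mathbb F$, with $\mathcal A_{\mathbb G}$ the set of $\mathbb G$-adapted policies,

$$V_\emptyset\le\sup_{\alpha\in\mathcal A_{\mathbb G}}\mathbb E[r(\alpha)-z(\alpha)]\le\mathbb E\Big[\max_{a\in A}\{r(a)-z(a)\}\Big].\tag{2}$$

BSS condition the first term of each summand in (1) on $\mathcal G_t$, which does not change the middle quantity in (2). The *gap* of $z$ is the right side of (2) minus $V_\emptyset$. An upper bound on the gap therefore applies to all relaxations at once.

We write $z^W$ for the penalty with $w_u=W_u$. The ideal penalty is $z^V$, and its gap is zero.

To measure nesting, let $\mathcal H_0$ be the $\sigma$-algebra generated by the variables $r(a)$, $\bar W_u$, and $\mathbb E_{|u|-1}\bar W_u$. Let $\mathcal H_{j+1}$ be generated by $\mathcal H_j$ and all $\mathbb E_tf$ with $0\le t\le T$ and $f$ integrable and $\mathcal H_j$-measurable. A good penalty has *depth* $k\ge1$ if it can be written as in (1) with $\mathcal H_{k-1}$-measurable generating functions. A penalty of depth $k$ also has depth $k+1$, and the ideal penalty has depth $T$.

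This definition allows generating functions that are tailored to the instance in any measurable way, and our lower bounds hold in that generality. Our upper bounds use explicit formulas with $k$ levels of conditional expectation.

Let $D(N,\varepsilon)$ be the least $k\ge1$ with the following property: every problem that satisfies Assumption 2.1 and has $|A|\le N$, whatever its horizon, admits a good penalty of depth $k$ with gap at most $\varepsilon\delta$.

**THEOREM 2.1 (STRONG DUALITY AT OPTIMAL DEPTH).** *Let $N\ge2$ and $0<\varepsilon\le1/2$. Put $L=\log N$, $\ell=2+\log(1/\varepsilon)$, and $\Psi=(L+\ell)/\log(2+L/\ell)$.*

*(i) We have $\frac1{32}\min\{N,\Psi\}\le D(N,\varepsilon)\le\min\{N,\lceil8\Psi\rceil\}$.*

*(ii) As $L/\ell\to\infty$,*

$$D(N,\varepsilon)=(1+o(1))\,\frac{L}{\log(L/\ell)}.$$

*(iii) Fix $m\ge2$ and $\gamma\in(0,1)$, and let $A=\{1,\dots,m\}^T$. Consider the least gap achievable at depth $k$, divided by $\delta$, in the worst case over problems on $A$ that satisfy Assumption 2.1. As $T\to\infty$, this quantity tends to $0$ if $k\ge(1+\gamma)T/\log_mT$, and to $1$ if $k\le(1-\gamma)T/\log_mT$.*

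*The penalties that give the upper bounds satisfy $\max_a\{r(a)-z(a)\}\le V_\emptyset+\varepsilon\delta$ almost surely.*

Some large action sets need much less depth, and the Strahler number identifies them (see Esparza et al. 2014 for its history). Set $s(a)=0$ at the leaves. If $j$ is the largest value among the children of $v$, set $s(v)=j$ when only one child attains it and $s(v)=j+1$ otherwise. The *Strahler number* of $A$ is $s=s(\emptyset)$.

Induction gives $s\le\min\{T,\log_2|A|\}$. It also gives $s\le K$ when each node has a default action and feasible sequences depart from the default at most $K$ times, however many periods and actions there are. Below, $\mathrm{Bin}(k)$ is the number of heads in $k$ fair tosses.

**THEOREM 2.2 (HORIZON-FREE DUALITY).** *Let $k,s\ge1$. All problems below satisfy Assumption 2.1.*

*(i) If $A$ has Strahler number at most $s$, then $k$ rounds of the unsmoothed iteration of §2.3 give a penalty of depth $k$ with gap at most $\delta\,\mathbb P(\mathrm{Bin}(k)<s)$.*

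*(ii) For each $\lambda<1$, there is a problem with Strahler number at most $s$ in which every good penalty of depth $k$ has gap at least $\lambda\delta\,\mathbb P(\mathrm{Bin}(2k)<s)$.*

*(iii) For every $A$ with Strahler number $s\ge(k+1)\lceil\log_2(4s)\rceil$, there is a problem on $A$ in which every good penalty of depth $k$ has gap at least $\delta/2$.*

Thus, any guarantee in terms of $s$ that is possible at depth $k$ is met by the unsmoothed iteration at depth $2k$. The bound in (i) is at most $\delta2^s(3/4)^k$. Parts (i) and (iii) show that a family of action sets admits a common depth for each accuracy if and only if its Strahler numbers are bounded.

### 2.3. Good Penalties

Our iteration solves a penalized inner problem on each path and then takes conditional expectations. We smooth the maxima in the inner problem, with a temperature that decreases toward the leaves.

Fix an integer $M\ge1$. We assign each node a *level* $h(v)$ and a *count* $\nu(v)\in\{1,\dots,M\}$. Leaves have $(h,\nu)=(0,1)$. At any other node, let $j$ be the largest level of a child, and let $n$ be the sum of the counts of the children at level $j$. Set $(h(v),\nu(v))=(j,n)$ if $n\le M$, and $(j+1,1)$ otherwise. By induction, at least $\nu(v)(M+1)^{h(v)}$ leaves lie below $v$. Therefore

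$$h(v)\le \log|A|\,/\log(M+1).\tag{3}$$

Let $I(v)$ be the set of children with the same level as $v$, and let $O(v)$ be the set of other children. Fix $R>1$. For $\tau>0$, put $\sigma_v=\tau R^{h(v)}$ and

$$S_v^\tau(y)=\max\Big\{\max_{u\in O(v)}y_u,\ \ \sigma_v\log\sum_{u\in I(v)}e^{y_u/\sigma_v}\Big\},\tag{4}$$

omitting any term whose index set is empty. Let $S^0_v(y)=\max_uy_u$. The function $S^\tau_v(y)$ is convex and nondecreasing in $y$, is nondecreasing in $\tau$, and commutes with adding a constant to all coordinates. When $M=1$, we have $h(v)=s(v)$ and $S_v^\tau=S_v^0$; this is the *unsmoothed* case.

Define smoothed values $V^\tau$ and $\tau$-*supersolutions* as in §2.1, with $S^\tau_v$ replacing the maximum. A $\tau$-supersolution dominates $V^\tau\ge V$, and it is a $\tau'$-supersolution for all $0\le\tau'\le\tau$. One round of the iteration maps $W$ to $\mathcal D^\tau W$, where

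$$Y_a=r(a),\qquad Y_v=S^\tau_v\big((Y_u-W_u+\mathbb E_tW_u)_u\big),\qquad(\mathcal D^\tau W)_v=\mathbb E_tY_v.\tag{5}$$

In the unsmoothed case, $Y_\emptyset=\max_a\{r(a)-z^W(a)\}$, and we start the iteration from $W^0=\bar W$.

**LEMMA 2.1 (PROGRESS IN ONE ROUND).** *Let $\tau>0$, and let $0\le e_{-1}\le e_0\le e_1\le\cdots$ be constants. Suppose $W$ is a $\tau$-supersolution with $W_v-V^\tau_v\le e_{h(v)}$ at every node. Then $W^+=\mathcal D^\tau W$ is a $\tau$-supersolution and $W^+\le W$. At a node $v$ of level $j$, with $\Delta=e_j-e_{j-1}>0$, we have:*

*(i) $W_v^+-V_v^\tau\le e_j-\sigma_v\log(\Delta/\sigma_v)$;*

*(ii) $W^+_v-V_v\le e_j-\Delta/2$ if $M=1$.*

The logarithm in (i) is what makes the depth sublinear. Smoothing introduces a bias proportional to the temperature, while one round removes error equal to the temperature times a logarithm.

To exploit this, choose $0<\eta\le1$ and $B>1/\eta$, and set

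$$M=\lfloor e^B\rfloor,\quad R=1+\eta,\quad\Lambda=\frac{BR^2}{\eta},\quad\kappa=\log(\eta B),\quad\varphi_v=R^{h(v)}\Big(\frac B\eta+\log\nu(v)\Big).$$

Starting from $\rho_0=3\delta$, define

$$\tau_k=\frac{\min\{\delta,\rho_k\}}\Lambda,\qquad\rho_{k+1}=\rho_k-\kappa\tau_k,\qquad W^0=\bar W+\tau_0\varphi,\qquad W^{k+1}=\mathcal D^{\tau_k}W^k.\tag{6}$$

**PROPOSITION 2.1 (GEOMETRIC CONVERGENCE).** *Suppose Assumption 2.1 holds and $\log|A|\le L$. For each $k\ge1$, the iterate $W^k$ in (6) is a supersolution, the penalty $z^{W^k}$ has depth $k$, and at every node*

$$W^k_v-V_v\le\delta\exp\Big(2+\frac{\eta L}{B}-\frac{k\,\eta\log(\eta B)}{(1+\eta)^2B}\Big).\tag{7}$$

BSS show that the ideal penalty gives a perfect information estimate with no variance. The next result is an approximate version of this property, and it also supplies a policy.

**PROPOSITION 2.2 (NEARLY IDEAL PENALTIES).** *Let $W$ be a supersolution with $W_v-V_v\le e$ at every node, and let $Z=\max_a\{r(a)-z^W(a)\}$. Then:*

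*(i) $Z\le V_\emptyset+e$ almost surely;*

*(ii) $\operatorname{Var}Z\le2e^2$;*

*(iii) the policy that moves from $v$ to a child maximizing $\mathbb E_tW_u-e\,\mathbf 1\{s(u)=s(v)\}$ has expected reward at least $V_\emptyset-2se$.*

In this proposition, $e$ denotes the error bound and not the base of the logarithm.

### 2.4. Summary of Approach

Given a target accuracy $\varepsilon$, the procedure is as follows.

- Choose $\eta$ and $B$, for instance $\eta=1$ and $B=2+L/\ell$. If the Strahler number is small, use $M=1$ instead.
- Apply (5) until the bound in (7), or the one in Theorem 2.2(i), reaches $\varepsilon\delta$.
- Use the resulting penalty with any convenient relaxation, and obtain a policy from Proposition 2.2(iii).

## 3. Example: Nested Selection

Our lower bounds compare two filtrations that lead to different optimal values but to the same conditional expectations at low depth.

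### 3.1. The Model

A *pair* at a node $v$ is a cost minimization problem on the subtree rooted at $v$, defined on a finite probability space. It has:

- nonnegative deterministic costs on the edges and nonnegative random costs at the leaves;
- two filtrations $\mathcal F_t\subseteq\mathcal F'_t$, for $|v|\le t\le T$, with $\mathcal F_{|v|}$ trivial and the leaf costs $\mathcal F_T$-measurable;
- an optimal cost-to-go of at most $1$ at every node, under either filtration.

The natural filtration is $\mathbb F$. The reward is minus the total cost, and $\bar W$ is minus the edge costs already paid. Thus Assumption 2.1 holds with $\delta=1$, and $\mathcal H_0$ is generated by the leaf costs.

Let $J$ and $J'$ be the optimal expected costs under $\mathbb F$ and $\mathbb F'$. We call $J-J'\ge0$ the *spread*. For $k\ge1$, a pair is a *$k$-pair* if

$$\mathbb E[f\mid\mathcal F_t]=\mathbb E[f\mid\mathcal F'_t]\quad\text{for all $t$ and all $\mathcal H_{k-1}$-measurable $f$.}$$

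Every pair is a $0$-pair.

**LEMMA 3.1 (INVISIBLE INFORMATION).** *In a $k$-pair at the root, with $k\ge1$, every good penalty of depth $k$ has gap at least $J-J'$.*

PROOF. The penalty (1) is unchanged if we condition on $\mathcal F'_t$ instead of $\mathcal F_t$. It therefore has mean zero under every $\mathbb F'$-adapted policy. Hence the right side of (2) is at least $-J'$, whereas $V_\emptyset=-J$. $\square$

The lemma is closely related to Proposition 2.3(iii) of BSS, which shows that penalties formed with a finer filtration remain feasible.

### 3.2. Information Relaxations

We now combine pairs. Take finitely many proper descendants $u_i$ of $v$, none an ancestor of another, and put $t_i=|u_i|$. Place a $k$-pair at each $u_i$, with outcome $\omega_i$, filtrations $\mathbb F^i$ and $\mathbb F'^i$, and optimal costs $J_i$ and $J'_i$. Attach a Bernoulli variable $\xi_i$ to each. All the $\omega_i$ and $\xi_i$ are independent. The remaining costs below $v$ are deterministic.

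Under $\mathbb F$, the DM learns nothing about $(\xi_i,\omega_i)$ before period $t_i$. From period $t_i$ on, she knows $\xi_i$, and she observes $\omega_i$ through $\mathbb F^i$ if $\xi_i=0$ and through $\mathbb F'^i$ if $\xi_i=1$. The filtration $\mathbb F'$ reveals, in addition, all the $\xi_i$ in period $|v|$.

**LEMMA 3.2 (COMPOSITION).** *If the cost-to-go of the combined problem is at most $1$ everywhere under both filtrations, then it is a $(k+1)$-pair. In any period $t<t_i$, the conditional expectation of the optimal cost-to-go at $u_i$ is $J_i-\mathbb P(\xi_i=1)(J_i-J_i')$ under $\mathbb F$, and $J_i-\xi_i(J_i-J'_i)$ under $\mathbb F'$.*

PROOF. For $f=\prod_if_i(\omega_i)$, independence gives

$$\mathbb E[f\mid\mathcal F'_t]=\prod_{i:\,t_i>t}\mathbb Ef_i\ \prod_{i:\,t_i\le t}\Big((1-\xi_i)\mathbb E[f_i\mid\mathcal F^i_t]+\xi_i\mathbb E[f_i\mid\mathcal F'^i_t]\Big).\tag{8}$$

The right side is $\mathcal F_t$-measurable, so it also equals $\mathbb E[f\mid\mathcal F_t]$. By linearity, the two conditional expectations agree on every function of the $\omega_i$ alone.

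Let $\mathcal H^i_j$ be the hierarchy of pair $i$, and let $\mathcal H_j^*$ be generated by the $\mathcal H^i_j$ over all $i$. Then $\mathcal H_0\subseteq\mathcal H^*_0$. Suppose $j\le k-1$ and each $f_i$ is $\mathcal H^i_j$-measurable. The two conditional expectations in each factor of (8) then coincide, so $\xi_i$ cancels and the result is $\mathcal H^*_{j+1}$-measurable. Such products span the $\mathcal H_j^*$-measurable functions. By induction, $\mathcal H_k\subseteq\mathcal H^*_k$. Every $\mathcal H_k$-measurable function thus depends on the $\omega_i$ alone, which proves the first claim.

Backward induction using (8) shows that, under either combined filtration, the cost-to-go at and below $u_i$ is that of pair $i$ under $\mathbb F^i$ when $\xi_i=0$, and under $\mathbb F'^i$ when $\xi_i=1$. The second claim follows by independence. $\square$

### 3.3. Results

Every node has a *$(K,0)$-nest*. A node has a *$(K,n)$-nest* if it has $K$ proper descendants, none an ancestor of another, each with a $(K,n-1)$-nest.

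**PROPOSITION 3.1 (NESTED SELECTION).** *Let $K\ge2$ and $n\ge1$. A node with a $(K,n)$-nest carries an $(n-1)$-pair with no edge costs, leaf costs in $[0,1]$, and spread at least*

$$\Big(1-\frac{1+\log K}{K}\Big)^n.$$

PROOF. Let $u_1,\dots,u_K$ be the descendants in the definition. Give cost $1$ to the leaves that lie below none of them, and let $\mathbb P(\xi_i=1)=p=(\log K)/K$.

For $n=1$, give cost $1-\xi_i$ to every leaf at or below $u_i$. Reveal $\xi_i$ in period $t_i$ under $\mathbb F$, and in period $|v|$ under $\mathbb F'$. Then $J=1-p$ and $J'=(1-p)^K$.

For $n>1$, suppose inductively that the $u_i$ carry $(n-2)$-pairs with common optimal costs $J$ and $J'$, and apply Lemma 3.2. Under $\mathbb F$, every destination $u_i$ has expected cost $J-p(J-J')$. Under $\mathbb F'$, the DM heads for a destination with $\xi_i=1$ if there is one, so her expected cost is $J'+(1-p)^K(J-J')$. These costs depend only on $K$ and $n$, as the induction requires.

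Each generation multiplies the spread by $1-p-(1-p)^K\ge1-p-1/K$. $\square$

## 4. Example: Staying or Switching

The second example keeps the Strahler number small as the depth grows. Write $\beta_k(s)=\mathbb P(\mathrm{Bin}(2k)<s)$.

### 4.1. The Model

In period $0$, the DM either stays or switches to one of $K$ alternatives. Staying leads to a $k$-pair with spread $\zeta>0$. Each alternative leads to an independent copy of a $k$-pair with spread $\zeta'\le\zeta$. We combine these pairs as in §3.2.

Each of the two pairs has an interval $[J',J]$. Let $\mu$ be the larger of their midpoints. We charge nonnegative costs on the initial edges so that, including those costs, the intervals become $[\mu-\zeta/2,\mu+\zeta/2]$ and $[\mu-\zeta'/2,\mu+\zeta'/2]$. One of the original intervals has midpoint $\mu$, so $\mu+\zeta'/2\le1$. Switching therefore keeps the cost-to-go at the root at most $1$, and Lemma 3.2 gives a $(k+1)$-pair.

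The Bernoulli parameter is $p=(\zeta-\zeta')/(2\zeta)$ for staying, and $(\log K)/K$ for each alternative. Under $\mathbb F$, staying costs $\mu+\zeta'/2$, and the cost of switching tends to the same value as $K\to\infty$. Under $\mathbb F'$, the optimal cost tends to $p(\mu-\zeta/2)+(1-p)(\mu-\zeta'/2)$. The new spread thus tends to

$$\zeta'+\frac{p(\zeta-\zeta')}2=\frac{(\zeta+\zeta')^2}{4\zeta}.\tag{9}$$

If $\zeta'=0$, a single alternative gives the value in (9) exactly.

### 4.2. Results

**PROPOSITION 4.1 (STAYING OR SWITCHING).** *Let $k\ge0$.*

*(i) For $s\ge0$ and $0<\lambda<1$, there is a $k$-pair with horizon $k+1$, Strahler number at most $s$, and spread $\lambda\beta_k(s)$.*

*(ii) There is a $k$-pair with $k+2$ action sequences and spread $4^{-(k+1)}$.*

PROOF. (i) Scaling all costs down preserves the $k$-pair property, so it suffices to obtain a spread at least as large as the one stated. For $s=0$, use a single action sequence with no cost. For $k=0$ and $s\ge1$, use Proposition 3.1 with one period and $K$ large.

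To pass from $k$ to $k+1$ with $s\ge1$, choose $\lambda'\in(\lambda,1)$. Let staying lead to the pair for $(k,s,\lambda')$, and let switching lead to the pair for $(k,s-1,\lambda')$. The combined tree has Strahler number at most $s$. Binomial distribution functions are log-concave, so $\beta_k(s)\beta_k(s-2)\le\beta_k(s-1)^2$. Hence

$$\frac{(\beta_k(s)+\beta_k(s-1))^2}{4\beta_k(s)}\ge\frac{\beta_k(s)+2\beta_k(s-1)+\beta_k(s-2)}4=\beta_{k+1}(s).$$

By (9), the spread exceeds $\lambda\beta_{k+1}(s)$ once $K$ is large.

(ii) Start with two actions that cost $1/2$ and $\xi$, where $\xi$ is a fair bit revealed after the decision under $\mathbb F$ and before it under $\mathbb F'$. The spread is $1/4$. Apply §4.1 a total of $k$ times, each time with one alternative that has a single continuation and zero spread. Each step adds one action sequence and divides the spread by four. $\square$

## 5. Conclusions

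Under Assumption 2.1 and with finitely many action sequences, approximate strong duality needs less nesting than the ideal penalty suggests. Theorem 2.1 gives the order of the worst-case depth at all accuracies $\varepsilon\le1/2$, and the leading constant when $\log(1/\varepsilon)=o(\log N)$.

These results concern depth and not running time. We have not analyzed sampling errors in the conditional expectations. Also, the inner problem (5) ranges over the action tree and may be expensive unless the model has further structure. Two mathematical questions remain: whether the factor of two in Theorem 2.2 can be removed, and what the optimal depth is for each individual action tree.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

Jensen's inequality applied to (5) gives

$$W^+_v\ge S_v^\tau\big((\mathbb E_tY_u)_u\big)=S_v^\tau\big((\mathbb E_tW^+_u)_u\big),$$

and $W_a^+=r(a)$. Thus $W^+$ is a $\tau$-supersolution.

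Put $g_u=W_v-\mathbb E_tW_u$, $U=W-V^\tau$, and $X=W-Y$. Then $X_a=U_a\ge0$, and

$$X_v=-S_v^\tau\big((-g_u-X_u)_u\big),\qquad U_v=-S_v^\tau\big((-g_u-\mathbb E_tU_u)_u\big).\tag{10}$$

The supersolution property says that $S^\tau_v(-g)\le0$. Hence $g\ge0$ and, by induction, $X\ge0$. It follows that $W^+\le W$. Moreover,

$$W^+_v-V^\tau_v=U_v-\mathbb E_tX_v.\tag{11}$$

Now fix a level $j$, and write $\sigma=\tau R^j$. At a node $v$ of this level, let $c_v=\min_{u\in O(v)}g_u$, with $\min\emptyset=\infty$. At a leaf, let $c_a=U_a$ and $I(a)=\emptyset$. When $I(v)\neq\emptyset$, set

$$d_v=-\sigma\log\sum_{u\in I(v)}e^{-g_u/\sigma}\ge0,\qquad\pi_u=e^{(d_v-g_u)/\sigma}\quad(u\in I(v)).$$

These variables are $\mathcal F_t$-measurable, and the $\pi_u$ sum to one. From (10) we obtain

$$U_v\le c_v+e_{j-1},\qquad U_v\le d_v+\sum_{u\in I(v)}\pi_u\mathbb E_tU_u,\tag{12}$$

$$e^{-X_v/\sigma}\le\max\Big\{e^{-c_v/\sigma},\ e^{-d_v/\sigma}\sum_{u\in I(v)}\pi_ue^{-X_u/\sigma}\Big\}.\tag{13}$$

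The first inequality in (12) uses the error bound at lower levels, and the second uses Jensen's inequality. Inequality (13) uses $X_u\ge0$ for $u\in O(v)$. Here and below, expressions involving $I(v)$ are omitted when it is empty.

For $b\in\mathbb R$, define on each path

$$q_v(b)=\max\Big\{\mathbf 1\{c_v\le b\},\ \sum_{u\in I(v)}\pi_uq_u(b-d_v)\Big\}.$$

Then $0\le q_v\le1$, and $q_v(b)=0$ for $b<0$. Informally, a DM with budget $b$ moves according to $\pi$ and pays $d_v$ at each step. The quantity $q_v(b)$ is her chance of finding an affordable exit from level $j$.

We claim that, for every $\mathcal F_t$-measurable $b$ that is bounded above,

$$U_v\le b+e_j-\Delta\,\mathbb E_tq_v(b)\qquad\text{on }\{b\ge0\}.\tag{14}$$

We use backward induction over the nodes of level $j$, and split $\{b\ge0\}$ into three $\mathcal F_t$-measurable events.

- If $c_v\le b$, then $q_v(b)=1$, and (14) follows from the first inequality in (12).
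- If $c_v>b$, and either $I(v)=\emptyset$ or $d_v>b$, then $q_v(b)=0$. Here (14) follows from $U_v\le e_j$.
- Otherwise, $c_v>b\ge d_v$ and $q_v(b)=\sum_u\pi_uq_u(b-d_v)$. Apply (14) to each $u\in I(v)$ with budget $b-d_v$, and substitute into the second inequality in (12). This gives (14) at $v$.

*Part (i).* Let $Q_v=\int_0^\infty q_v(b)\sigma^{-1}e^{-b/\sigma}\,db$. The definition of $q_v$ gives both $Q_v\ge e^{-c_v/\sigma}$ and $Q_v\ge e^{-d_v/\sigma}\sum_u\pi_uQ_u$. By (13) and induction, $Q_v\ge e^{-X_v/\sigma}$. Integrating (14) over constant budgets with this exponential density yields

$$U_v-\mathbb E_tX_v\le e_j+\sigma-\mathbb E_t\big[X_v+\Delta e^{-X_v/\sigma}\big].$$

The minimum of $x+\Delta e^{-x/\sigma}$ over real $x$ is $\sigma+\sigma\log(\Delta/\sigma)$. Together with (11), this proves (i).

*Part (ii).* When $M=1$, we have $V^\tau=V$, and $I(v)$ has at most one element $u$, for which $d_v=g_u$. By (10), $X_v\ge\min\{c_v,d_v+X_u\}$. Induction then gives $q_v(b)\ge\mathbf 1\{X_v\le b\}$. Averaging (14) over $b\in[0,\Delta]$ yields

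$$U_v\le\Delta/2+e_j-\mathbb E_t(\Delta-X_v)^+\le e_j-\Delta/2+\mathbb E_tX_v .$$

Now apply (11). $\square$

### A.2. The Depth of the Penalties

Suppose $W_u=\mathbb E_{|u|}Y_u$, where every $Y_u$ is $\mathcal H_{k-1}$-measurable and $Y_a=r(a)$. Take $w_u=Y_u$ when $|u|=1$. Otherwise take $w_u=Y_u-Y_v$, where $v$ is the parent of $u$. Telescoping gives

$$\sum_t\big(w_{a^{t+1}}-\mathbb E_tw_{a^{t+1}}\big)=\sum_t\big(\mathbb E_{t+1}Y_{a^{t+1}}-\mathbb E_tY_{a^{t+1}}\big)=z^W(a).$$

Thus $z^W$ has depth $k$, and the increments $W_u-\mathbb E_tW_u$ are $\mathcal H_k$-measurable.

In (5), $Y$ is a function of the rewards and these increments. The increments of $W^0$ are $\mathcal H_0$-measurable. By induction, $z^{W^k}$ has depth $k$, with or without smoothing.

The same identity shows that the ideal penalty has depth $|A|$. Set $Y_v=Y_u$ at a node with a single child $u$, and $Y_v=V_v$ at all other nodes. Then $V_v=\mathbb E_tY_v$, and only branching nodes add a level of conditioning. A path contains at most $|A|-1$ branching nodes.

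### A.3. Proof of Proposition 2.1

Let $\Phi=BR/\eta$. Since $\log\nu(v)\le B$, we have $0\le\varphi_v\le\Phi R^{h(v)}$. We first show that, for $0\le\tau'\le\tau$,

$$S_v^\tau\big((y_u+(\tau-\tau')\varphi_u)_u\big)\le S_v^{\tau'}(y)+(\tau-\tau')\varphi_v.\tag{15}$$

For $u\in O(v)$, we have $\varphi_u\le\Phi R^{h(v)-1}\le\varphi_v$, which handles the first term of (4). For the second term, let $\sigma=\tau R^{h(v)}$ and $\sigma'=\tau'R^{h(v)}$. The counts of the children in $I(v)$ sum to $\nu(v)$, so Hölder's inequality gives

$$\sigma\log\sum_{u\in I(v)}e^{y_u/\sigma}\nu(u)^{1-\sigma'/\sigma}\le\sigma'\log\sum_{u\in I(v)}e^{y_u/\sigma'}+(\sigma-\sigma')\log\nu(v).$$

Adding $(\sigma-\sigma')B/\eta$ to both sides proves (15) for $\tau'>0$. The case $\tau'=0$ follows by continuity.

By (15), $W^0$ is a $\tau_0$-supersolution. Backward induction with (15) also gives

$$V^\tau_v-V_v^{\tau'}\le(\tau-\tau')\Phi R^{h(v)}.\tag{16}$$

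Since $0<\kappa<\Lambda$, the sequences $\rho_k$ and $\tau_k$ are positive and nonincreasing. We claim that $W^k$ is a $\tau_k$-supersolution and that

$$W^k_v-V^{\tau_k}_v\le(\rho_k-\Phi\tau_k)R^{h(v)}.\tag{17}$$

For $k=0$, the left side is at most $\delta+\Phi\tau_0R^{h(v)}$. This suffices because $\Phi\tau_0\le\delta$ and $\rho_0=3\delta$.

Suppose the claim holds for $k$, and apply Lemma 2.1(i) with $e_j=(\rho_k-\Phi\tau_k)R^j$. We have $\rho_k-\Phi\tau_k\ge(\Lambda-\Phi)\tau_k=BR\tau_k$. Hence $\Delta/\sigma_v\ge BR(1-1/R)=\eta B$, and

$$W^{k+1}_v-V_v^{\tau_k}\le(\rho_k-\Phi\tau_k-\kappa\tau_k)R^{h(v)}.$$

Adding (16) with $(\tau,\tau')=(\tau_k,\tau_{k+1})$ gives (17) for $k+1$. The supersolution property is preserved when the temperature is lowered, so the claim follows.

Combining (17), (16), and (3), we get $W^k_v-V_v\le\rho_kR^{h(v)}\le\rho_ke^{\eta L/B}$.

It remains to bound $\rho_k$. Let $\psi(x)=\log x$ for $x\le1$ and $\psi(x)=x-1$ for $x\ge1$. This function is concave, dominates $\log x$, and has derivative $1/\min\{1,x\}$. By (6),

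$$\psi(\rho_{k+1}/\delta)\le\psi(\rho_k/\delta)-\kappa/\Lambda.$$

Since $\psi(3)=2$, we conclude that $\rho_k\le\delta e^{2-k\kappa/\Lambda}$. This proves (7), and §A.2 gives the depth. $\square$

### A.4. Proof of Proposition 2.2

With $g$ as in §A.1, telescoping gives

$$r(a)-z^W(a)=W_\emptyset-\sum_{t<T}g_{a^{t+1}}-(W_a-r(a)).$$

Every subtracted term is nonnegative. Hence $Z\le W_\emptyset\le V_\emptyset+e$, which is (i).

For (ii), let $\alpha$ be an optimal policy. Let $C_t=g_{\alpha^{t+1}}$ for $t<T$, let $C_T=W_\alpha-r(\alpha)$, and let $C=\sum_tC_t$. Then $0\le W_\emptyset-Z\le C$. Each $C_t$ is nonnegative and $\mathcal F_t$-measurable, and

$$\mathbb E_t\sum_{i\ge t}C_i=W_{\alpha^t}-V_{\alpha^t}\le e.$$

Therefore

$$\operatorname{Var}Z\le\mathbb EC^2\le2\,\mathbb E\sum_tC_t\sum_{i\ge t}C_i\le2e\,\mathbb EC\le2e^2.$$

For (iii), the policy's total loss is the expected sum of the terms $V_v-\mathbb E_tV_u$ along its path. At most one child has $s(u)=s(v)$. If that child is chosen, then every other child $u'$ satisfies

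$$\mathbb E_tV_u\ge\mathbb E_tW_u-e\ge\mathbb E_tW_{u'}\ge\mathbb E_tV_{u'},$$

so nothing is lost. If another child is chosen, the loss is at most $2e$ and the Strahler number decreases. This can happen at most $s$ times. $\square$

### A.5. Proof of Theorem 2.1

Write $x=L/\ell$.

*Upper bounds.* The bound $D\le N$ was shown in §A.2. By Propositions 2.1 and 2.2(i), the almost sure bound in the theorem holds whenever

$$k\ge\frac{(1+\eta)^2\,(L+\ell B/\eta)}{\log(\eta B)}.$$

With $\eta=1$ and $B=2+x$, the right side is $8\Psi$. For large $x$, take $\eta=1/\log x$ and $B=\eta^2x$. The right side is then

$$\frac{(1+\eta)^3L}{\log(\eta^3x)}=(1+o(1))\frac L{\log x}.$$

Rounding up is negligible because $L\ge2x$.

*Lower bounds.* Since $\varepsilon\le1/2$, we have $\log(1/\varepsilon)\ge\ell/4$.

Suppose first that $x\ge1$. Let $K=\lceil16x\rceil$ and $n=\lfloor L/\log K\rfloor$. We show that $D\ge n$, which is trivial if $n\le1$. The set $\{1,\dots,K\}^n$ has at most $N$ elements, and its root has a $(K,n)$-nest. With $\theta=(1+\log K)/K\le1/2$, Proposition 3.1 gives an $(n-1)$-pair whose spread is at least

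$$(1-\theta)^n\ge e^{-2n\theta}>e^{-4L/K}\ge e^{-\ell/4}\ge\varepsilon.$$

Lemma 3.1 yields $D\ge n$. As $x\to\infty$, we have $n\sim L/\log x$, which completes (ii). Also, $\log K\le3\log(2+x)$ and $L\ge(L+\ell)/2$, so

$$D\ge\max\{1,n\}\ge\frac L{2\log K}\ge\frac\Psi{12}.$$

Now suppose that $x<1$. Either $D\ge N-1\ge N/2$, or Proposition 4.1(ii) and Lemma 3.1 give $4^{-(D+1)}\le\varepsilon$. In the latter case, $2D\ge D+1\ge\ell/(4\log4)$. Since $\Psi\le2\ell/\log2$, this gives $D\ge\Psi/32$ and completes (i).

*Part (iii).* Applying (ii) with $N=m^T$ and each fixed $\varepsilon$ gives the limit $0$. For the limit $1$, let $b=\lceil\log_m(T\log T)\rceil$, $K=m^b$, and $n=\lfloor T/b\rfloor$. The root has a $(K,n)$-nest, $n\sim T/\log_mT$, and $n(1+\log K)/K\to0$. By Proposition 3.1 and Lemma 3.1, the normalized worst-case gap at depth $n-1$ is at least $1-o(1)$. It never exceeds $1$, because $z^{\bar W}$ has depth one and gap at most $\delta$. $\square$

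### A.6. Proof of Theorem 2.2

(i) Take $M=1$. A node of level $0$ has just one leaf $a$ below it, so (5) gives $W^1_v=\mathbb E_tr(a)=V_v$ at such a node. At all other nodes, $W^1_v-V_v\le\bar W_v-V_v\le\delta$. Thus

$$W^k_v-V_v\le\delta\,\mathbb P\big(\mathrm{Bin}(k-1)<s(v)\big)\tag{18}$$

holds for $k=1$.

Given (18), apply Lemma 2.1(ii) with $e_j=\delta\,\mathbb P(\mathrm{Bin}(k-1)<j)$, using $W^{k+1}\le W^k$ when $\Delta=0$. The new error at level $j$ is at most $(e_j+e_{j-1})/2=\delta\,\mathbb P(\mathrm{Bin}(k)<j)$. Hence (18) holds for all $k$. By (5), the gap of $z^{W^k}$ equals $W_\emptyset^{k+1}-V_\emptyset$, and §A.2 gives its depth.

(ii) Combine Proposition 4.1(i) with Lemma 3.1.

(iii) From a node with Strahler number $j\ge1$, descend for as long as the number remains $j$. The last such node has two children with number $j-1$. Repeating this argument shows that the root has a $(2^b,n)$-nest whenever $bn\le s$.

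Take $b=\lceil\log_2(4s)\rceil$, $K=2^b$, and $n=k+1$. Then $n(1+\log K)/K\le2s/K\le1/2$. Proposition 3.1 and Bernoulli's inequality give a $k$-pair with spread at least $1/2$, and Lemma 3.1 completes the proof. $\square$
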